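# WHEN POOLING ADJACENT VIOLATORS GIVES THE I-PROJECTION, WITH APPLICATIONS TO HIERARCHICAL LOG-LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Shi (2003, *Ann. Inst. Statist. Math.*, **55**, 251–263) compute order-restricted I-projections by an infinite iteration with an isotonic regression at every step. We ask when, for positive data, it is enough to pool adjacent violators and refit. Suppose that a highest-order interaction contrast of a hierarchical log-linear model is ordered along a factor $Z$ with at least four levels. We prove that pooling always gives the maximum likelihood estimate if and only if every irreducible component containing that interaction has $Z$ in all of its generators. The proof also determines which highest-order interactions have asymptotically uncorrelated estimates throughout a hierarchical model. For general designs, we find when pooling is exact for every reference vector, and when a single isotonic regression finds the pools.

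*Key words and phrases:* I-projection, isotonic cone, pool-adjacent-violators algorithm, hierarchical log-linear models, harness.

## 1. Introduction

Let $\pi$ be a positive probability vector on $k$ cells and let $I(p\mid\pi)=\sum_i p_i\log(p_i/\pi_i)$. Let $T_1,\ldots,T_t$ be functions of the cell. Fix $2\le s\le t$ and put $S_0=0$ and

$$S_l=T_1+\cdots+T_l,\qquad L=\mathrm{span}(1,T_1,\ldots,T_t),\qquad N=\mathrm{span}(1,S_s,T_{s+1},\ldots,T_t).$$

Write $M(p)=(E_pS_1,\ldots,E_pS_{s-1})^T$. The data are a probability vector $q$, assumed positive throughout. We study the minimizer $\bar p$ of $I(p\mid\pi)$ subject to

$$M(p)\le M(q),\qquad E_pg=E_qg\quad(g\in N). \tag{1.1}$$

Gao and Shi (2003) obtain $\bar p$ as a limit, by inserting an isotonic regression into each step of the scaling method of Darroch and Ratcliff (1972). Their application is to ordered odds ratios in a series of $2\times2$ tables. In that application one can also proceed in finitely many stages: find two adjacent odds ratios that are out of order, constrain them to be equal, and refit. For which log-linear models does this work?

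The procedure is that of Ayer *et al.* (1955), and it is valid for separable convex objectives (Robertson *et al.* (1988), Best *et al.* (2000)). Less is known when the parameters are coupled. Agresti *et al.* (1987) found the pools of the row effects model by isotonic regression. Martín and Salvador (1988) characterized validity for least squares projection by an angle condition on the cone. Rufibach (2010) looked for a pooling algorithm for generalized linear models with covariates, and reported being unable to construct one.

Our main result, Theorem 3.1, settles the question for hierarchical models when the ordered term is of highest order and $s\ge4$. The criterion is read from the generating class, as is the classical criterion for closed-form estimates (Haberman (1974)).

We assume that $S_1,\ldots,S_{s-1}$ are linearly independent modulo $N$. If $f=\theta_0+\sum_j\theta_jT_j$, then

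$$f+\sum_{l<s}\delta_l(f)S_l\in N,\qquad \delta_l(f)=\theta_{l+1}-\theta_l, \tag{1.2}$$

so the $\delta_l$ are well-defined linear functionals on $L$. Let $\mathcal E$ be the set of positive probability vectors $p$ with $\log(p/\pi)\in L$, and abbreviate $\delta(\log(p/\pi))$ to $\delta(p)$. We use the mean value parametrization: the map $p\mapsto(E_pT_j)_{j\le t}$ is a diffeomorphism of $\mathcal E$ onto the convex set of moment vectors of all positive probability vectors (Barndorff-Nielsen (1978)).

LEMMA 1.1. *The vector $\bar p$ is the unique $p\in\mathcal E$ satisfying* (1.1) *and*

$$\delta_l(p)\ge0,\qquad \delta_l(p)\{M_l(q)-M_l(p)\}=0\qquad(l<s).$$

PROOF. The feasible set contains the positive vector $q$, so the minimizer is positive. The stated conditions are the Kuhn–Tucker conditions of a strictly convex problem with linear constraints. Their sufficiency is Lemma 1.2 of Gao and Shi (2003). ∎

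Give $L$ the inner product $\langle f,g\rangle_p=E_p(fg)$. A linear functional $\alpha$ on $L$ has a *representer* $\psi_\alpha\in L$, defined by $\alpha=\langle\psi_\alpha,\cdot\rangle_p$. Put

$$K_p(\alpha,\beta)=\langle\psi_\alpha,\psi_\beta\rangle_p=\alpha(\psi_\beta).$$

For functionals vanishing on constants, this is the asymptotic covariance of their maximum likelihood estimates in $\mathcal E$. Let $K(p)$ be the positive definite matrix with entries $K_p(\delta_j,\delta_l)$.

LEMMA 1.2. *If $p$ moves in $\mathcal E$ with the moments of $N$ fixed, then $d\delta=-K(p)\,dM$.*

PROOF. Let $u=d\log p\in L$. Then $\langle u,g\rangle_p=0$ for $g\in N$, and $\langle u,S_j\rangle_p=dM_j$. Applying (1.2) to the representer $\psi$ of $\delta_l$ gives $d\delta_l=\langle u,\psi\rangle_p=-\sum_j\delta_j(\psi)\,dM_j$. ∎

Section 2 treats pooling for general designs, and Section 3 treats hierarchical models. The longer proofs are collected in the Appendix.

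## 2. The pooling algorithm

For $J\subset\{1,\ldots,s-1\}$, let $p^J$ be the I-projection of $\pi$ under the equalities $M_l(p)=M_l(q)$ $(l\notin J)$ and $E_pg=E_qg$ $(g\in N)$. It lies in $\mathcal E$, depends smoothly on $q$, and has $\delta_l(p^J)=0$ for $l\in J$.

*Algorithm for* (1.1)

Start with $J=\emptyset$.

step($n$): Compute $p^J$. If $\delta(p^J)\ge0$, return $p^J$. Otherwise choose a *violator*, that is, an index $l$ with $\delta_l(p^J)<0$, and add it to $J$.

The algorithm uses at most $s$ fits under equality constraints. We say that pooling is *exact* if it returns $\bar p$ for every positive $q$ and every choice of violators.

The next lemma is the comparison argument for $Z$-matrices and $Z$-functions (Chandrasekaran (1970), Tamir (1974)), in the form needed here.

LEMMA 2.1. *If the off-diagonal entries of $K(p)$ are nonpositive for all $p\in\mathcal E$, then pooling is exact.*

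PROOF. Suppose that $\delta_l(\bar p)=0$ for all $l\in J$, as is true initially. Put $x=M(p^J)-M(\bar p)$. Integrating Lemma 1.2 along the segment between these moment vectors gives

$$\delta(\bar p)-\delta(p^J)=\bar Kx,$$

where $\bar K$ is positive definite with nonpositive off-diagonal entries. Principal submatrices of such a matrix have nonnegative inverses. Since $x_l\ge0$ off $J$ and $(\bar Kx)_l=0$ on $J$, we get $x\ge0$.

If $\delta_l(\bar p)>0$, then $l\notin J$ and $x_l=0$. Hence $(\bar Kx)_l\le0$ and $\delta_l(p^J)>0$. Such an $l$ is not a violator, so the supposition persists at the next step. At termination, $x^T\bar Kx=-x^T\delta(p^J)\le0$. Thus $x=0$ and $p^J=\bar p$. ∎

LEMMA 2.2. *Suppose that $p\in\mathcal E$, $\delta(p)=0$ and $K_p(\delta_j,\delta_l)>0$ for some $j<l$. Then the algorithm that chooses the leftmost violator is wrong on a nonempty open set of data. If $q$ is the empirical distribution of $n$ independent draws from $p$, the probability of this set has a positive lower limit as $n\to\infty$.*

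PROOF. Put $\nu=M_l(q)-M_l(p^{\{l\}})$ and consider the inequalities

$$\delta_j(p^\emptyset)<0,\qquad \delta_u(p^\emptyset)>0\ \ (u<j),\qquad \delta_u(p^{\{l\}})>0\ \ (u\ne l),\qquad \nu>0. \tag{2.1}$$

When they hold, $\bar p=p^{\{l\}}$ by Lemma 1.1. The algorithm then begins by pooling at $j$, although $\delta_j(\bar p)>0$.

All the functions in (2.1) are smooth in $q$ and vanish at $q=p$. Write $K=K(p)$, and define $d_l=0$, $d_j=K_{jl}/2$ and $d_u=|K_{ul}|+1$ for the other $u$. Move $q$ from $p$ so that the moments of $N$ stay fixed and $M(q)$ has derivative $e_l-K^{-1}d$. By Lemma 1.2, the derivatives of $\delta(p^\emptyset)$ and $\delta(p^{\{l\}})$ are

$$d-Ke_l\qquad\text{and}\qquad d+(\dot\nu-1)Ke_l.$$

The $l$-th coordinate of the second vector is zero, so $\dot\nu=1$. The linearization of (2.1) therefore defines a nonempty open cone, which proves the first claim. The second follows by the delta method, because $\sqrt n(q-p)$ has a nondegenerate normal limit on the vectors with sum zero. ∎

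We first let $\pi$ vary. A nonzero $f\in L$ is *elementary* if its support is minimal. The following criterion parallels the theory of substitutes in network flows (Gale and Politof (1981)).

THEOREM 2.1. *Pooling is exact for every positive $\pi$ if and only if, for each elementary $f\in L$, the vector $\delta(f)$ has at most one positive and at most one negative coordinate.*

PROOF. Let the $r$ columns of $X$ be a basis of $L$. For a set $I$ of $r-1$ cells, let $f_I(i)$ be the determinant formed from the rows of $X$ in $I$, followed by row $i$. Up to scalars, the nonzero $f_I$ are exactly the elementary vectors. The Cauchy–Binet formula, applied to the cofactors of $X^T\mathrm{diag}(p)X$, gives

$$K_p(\alpha,\beta)\det\{X^T\mathrm{diag}(p)X\}=\sum_I\alpha(f_I)\beta(f_I)\prod_{i\in I}p_i. \tag{2.2}$$

Sufficiency now follows from Lemma 2.1. Conversely, suppose that $\delta_j(f_I)\delta_l(f_I)>0$ with $j\ne l$. Take $\pi$ proportional to $1$ on $I$ and to a small $\varepsilon>0$ elsewhere. Then $K_\pi(\delta_j,\delta_l)>0$, and Lemma 2.2 applies with $p=\pi$. ∎

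Call the design *stratified* if the cells can be partitioned into sets $\Omega_1,\ldots,\Omega_s$, possibly empty, such that $1_{\Omega_j}L\subset L$ and

$$\theta_j-\theta_u=\tau_j-\tau_u\qquad(j,u\le s),$$

where each $\tau_j$ is a linear functional depending only on the restriction of $f$ to $\Omega_j$. The representer of $\tau_j$ is then supported in $\Omega_j$, so that

$$K_p(\tau_j,\tau_u)=0\quad(j\ne u),\qquad K_p(\delta_j,\delta_l)\le0\quad(j\ne l). \tag{2.3}$$

THEOREM 2.2. *Let $s\ge4$. If the design is stratified, pooling is exact for every positive $\pi$ and every ordering of $T_1,\ldots,T_s$. Otherwise, for almost every $\pi$ there is an ordering for which pooling is not exact.*

See the Appendix for the proof.

Special reference vectors can behave much better. Let $C=\{y:y_1\le\cdots\le y_s\}$, take positive weights $w_j$, and let $y^*=P_w(y\mid C)$ be the weighted least squares projection of $y_j=E_qT_j/w_j$ onto $C$. Let $\mathcal F_l$ be the field generated by $N$ and the $S_u$ with $u\ne l$, $u<s$.

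THEOREM 2.3. *For fixed $\pi$ and $w$, the following are equivalent.*

(i) *For every positive $q$ and every $l<s$, $\delta_l(\bar p)=0$ if and only if $y_l^*=y_{l+1}^*$.*

(ii) *For every positive $q$, $E_{\bar p}T_j=w_jy_j^*$ for $j\le s$.*

(iii) *For every $l<s$,*

$$E_\pi(S_l\mid\mathcal F_l)=\frac{w_{l+1}S_{l-1}+w_lS_{l+1}}{w_l+w_{l+1}}. \tag{2.4}$$

PROOF. Recall that $y^*$ is the unique $z\in C$ with $\sum_{j\le l}w_j(z_j-y_j)\le0$ for all $l$, with equality when $l=s$ or $z_l<z_{l+1}$. Put $R_l=T_{l+1}/w_{l+1}-T_l/w_l$. Then (2.4) says that $E_\pi(R_l\mid\mathcal F_l)=0$.

Assume (iii). Each $p\in\mathcal E$ can be written as $\pi g\exp\{a\delta_l(p)R_l\}$, where $g>0$ is $\mathcal F_l$-measurable and $a=w_lw_{l+1}/(w_l+w_{l+1})$. Since $R_l\not\equiv0$, the number

$$E_pR_l=E_\pi\big[gR_l(e^{a\delta_l(p)R_l}-1)\big]$$

has the sign of $\delta_l(p)$. Hence $z_j=E_{\bar p}T_j/w_j$ is nondecreasing, with ties exactly where $\delta_l(\bar p)=0$. Lemma 1.1 gives $z=y^*$, which proves (i) and (ii).

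For the converses, take $p\in\mathcal E$ with $\delta_l(p)=0$ and $\delta_u(p)>0$ for $u\ne l$. We claim that $E_pR_l=0$.

Under (i), data $q\in\mathcal E$ with $\delta(q)>0$ give a vector $y^*$ without ties, so $y=y^*\in C$. By continuity, $y=y^*$ also for $q=p$, and (i) gives the claim. Under (ii), choose $q$ near $p$ with the same moments of $N$ and with $M(q)=M(p)+\varepsilon e_l$, $\varepsilon>0$. Then $\bar p=p$, and the $l$-th partial sum inequality for $y^*$ is strict. So $y_l^*=y_{l+1}^*$, and the claim follows again.

Thus $E_\pi(R_le^f)=0$ for all $f$ in a nonempty open subset of $\ker\delta_l$. Evaluations at different atoms of $\mathcal F_l$ are different linear forms on $\ker\delta_l$, so their exponentials are linearly independent on that subset. This gives (iii). ∎

*Remark 1.* Equation (2.4) is the harness property of Hammersley (1967), here conditional also on $N$; see Mansuy and Yor (2005). The first step of the algorithm of Gao and Shi computes $y^*$ with $w_j=E_\pi T_j$. That step therefore finds the final pools for all positive data exactly when $(S_l)$ is a harness with these weights.

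*Remark 2.* Let the cells be the possible response sequences of a sample with $w_j$ subjects in row $j$. Let $\pi$ be uniform, let $T_j$ be the total score in row $j$, and let $N$ be spanned by the response category totals. Permuting the subjects of rows $l$ and $l+1$ proves (2.4). This accounts for the result of Agresti *et al.* (1987) on the row effects model.

## 3. Application to maximum likelihood estimation

Let $V$ be a finite set of factors, each with at least two levels. A hierarchical model is given by a family $\Delta$ of subsets of $V$ which is closed under taking subsets and contains all singletons. Its maximal members are the *generators*. The space $L(\Delta)$ is spanned by the functions of $x_H$ with $H\in\Delta$. The model $\mathcal E(\Delta)$ consists of the positive probability vectors $p$ with $\log p\in L(\Delta)$. Two factors are adjacent in the *interaction graph* if some generator contains both.

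A *decomposition* of $\Delta$ is a pair $(A,B)$ of proper subsets of $V$ such that $A\cup B=V$, $A\cap B\in\Delta$, and every generator lies in $A$ or in $B$. If there is none, $\Delta$ is *irreducible*. Put $\Delta_A=\{H\in\Delta:H\subset A\}$. The *irreducible components* are the irreducible $\Delta_A$ with $A$ maximal; compare Leimer (1993).

Fix a generator $F$ and a factor $Z\in F$ with levels $1,\ldots,s$. Let $\gamma$ be an interaction contrast of the factors in $F\setminus\{Z\}$. That is, $\gamma$ is a nonzero linear functional on functions of these factors, and it vanishes on each function that omits one of them. Let $\theta_j(f)$ be $\gamma$ applied to $f$ at $x_Z=j$, with the factors outside $F$ held at reference levels. We maximize the multinomial likelihood under

$$\theta_1(\log p)\le\cdots\le\theta_s(\log p). \tag{3.1}$$

The differences $\delta_l$ vanish on $L(\Delta\setminus\{F\})$, so they do not depend on the reference levels. The problem of Gao and Shi has $V=F=\{X,Y,Z\}$, with $\gamma$ the log odds ratio of binary $X$ and $Y$.

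To match Section 1, take $\pi$ uniform, $q$ the observed proportions, and $T_j=1\{x_Z=j\}\,g(x_{F\setminus\{Z\}})$ with $\gamma(g)=1$. Let $N$ be the common kernel of the $\delta_l$ in $L(\Delta)$. For $p\in\mathcal E(\Delta)$ satisfying (3.1), formula (1.2) and Lemma 1.1 give

$$E_q\log p\le E_{\bar p}\log p\le E_{\bar p}\log\bar p=E_q\log\bar p.$$

So $\bar p$ is the restricted maximum likelihood estimate. Likewise, $p^J$ is the estimate under $\theta_l=\theta_{l+1}$ $(l\in J)$.

THEOREM 3.1. *Let $s\ge4$. Pooling is exact for* (3.1) *if and only if, in every irreducible component containing $F$, all generators contain $Z$.*

*If this condition fails, there is a $p\in\mathcal E(\Delta)$ with $\theta_1=\cdots=\theta_s$ under which pooling of leftmost violators returns a wrong estimate with probability bounded away from zero as the sample size tends to infinity.*

Theorem 2.2 does not imply this result, since the uniform vector may lie in its exceptional set. The difficulty is to find a nonzero covariance at a point inside the model. The same argument gives a second result. For a generator $F$, call a linear functional on $L(\Delta)$ an *$F$-contrast* if it vanishes on $L(\Delta\setminus\{F\})$.

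THEOREM 3.2. *Let $F$ and $G$ be distinct generators of a hierarchical model. Then $K_p(\alpha,\beta)=0$ for all $p\in\mathcal E(\Delta)$, all $F$-contrasts $\alpha$ and all $G$-contrasts $\beta$ if and only if no irreducible component contains both $F$ and $G$.*

Both theorems are proved in the Appendix. The vanishing in Theorem 3.2 is a consequence of collapsibility (Asmussen and Edwards (1983)). Loh and Wainwright (2013) determined the zero pattern for triangulated graphs. What Theorem 3.2 adds is that no further zeros occur between the generators of a nondecomposable model.

*Example 1.* Order an odds ratio of $X$ and $Y$ along $Z$, with $s\ge4$ and a fourth factor $W$.

| Generators | Component containing $XYZ$ | Pooling |
|---|---|---|
| $XYZ,\ XZW,\ YZW$ | the whole model | exact |
| $XYZ,\ XZW,\ YW$ | the whole model | not exact |
| $XYZ,\ XW,\ YW$ | $XYZ$ | exact |

The first two are logit models for $Y$. Pooling is exact when the covariate $W$ has a separate effect at each level of $Z$, and is not exact when it has a common effect. The third model is not decomposable, and it has parameters shared between the levels of $Z$, yet pooling is exact.

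COROLLARY 3.1. *If $F=\{X,Z\}$ and $s\ge4$, pooling is exact if and only if the edge $XZ$ lies on no cycle of the interaction graph.*

PROOF. An irreducible model on three or more factors has a connected graph without cut vertices, so each of its edges lies on a cycle. If $XZ$ lies on no cycle, the only component containing $F$ is therefore $\Delta_F$.

Otherwise, take a shortest cycle through $XZ$. It induces an irreducible model whose generators are its edges, and one of these omits $Z$. The property that all generators contain $Z$ passes to induced submodels containing $Z$. So it fails in any component containing this cycle. ∎

*Example 2.* Consider $\mathrm{logit}\,P(X=1\mid Z=j,Y=y)=\theta_j+\beta y$ with the following successes and trials.

| | $Z=1$ | $Z=2$ | $Z=3$ | $Z=4$ |
|---|---|---|---|---|
| $Y=0$ | 5/20 | 1/5 | 12/18 | 1/3 |
| $Y=1$ | 2/5 | 5/15 | 4/5 | 17/34 |

The unrestricted fit is perfect, with $e^\beta=2$ and $(e^{\theta_j})=(1/3,1/4,2,1/2)$. Levels 1 and 2 are thus violators.

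The restricted estimate has $\beta=0$ and success probabilities $(7/25,\,3/10,\,17/30,\,17/30)$. Indeed, these reproduce the successes at level 1, at level 2, at levels 3 and 4 together, and at $Y=1$. They also fit fewer than the 16 observed successes at level 3, so Lemma 1.1 applies. Since $7/25<3/10$, levels 1 and 2 should not have been pooled.

*Remark 3.* The assumption $s\ge4$ cannot be dropped from Theorem 3.1. Take $s=3$, $X$ binary, $F=XZ$, and generators $XZ,XY,YZ$. Write $f=g(y,j)+x(\theta_j-\beta_y)$. Minimizing $E_pf^2$ over $g$ leaves $\sum_{j,y}c_{jy}(\theta_j-\beta_y)^2$ with all $c_{jy}>0$.

The representer of $\delta_1$ is therefore given by a potential on a connected bipartite network, with source at level 2 and sink at level 1. The maximum principle gives $K_p(\delta_1,\delta_2)=\theta_3-\theta_2\le0$. So pooling is exact, although the condition of the theorem fails.

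## 4. Discussions

The ordered odds ratio problem of Gao and Shi satisfies the condition of Theorem 3.1, so finitely many equality-constrained fits solve it. Each of these fits may itself require iteration. With four or more strata, adding one covariate with a common effect, as in Example 1, destroys this property. Methods that can undo a pool, such as theirs or the active set method of Rufibach (2010), do not have this defect.

Our negative results concern arbitrary choices of violators, and the leftmost choice in particular. They do not exclude a rule that uses further information to select a safe violator. We have not classified the hierarchical models with $s=3$, and we have not treated zero counts or partial orders.

## Appendix

The first lemma is related to the path theorem of Tutte (1958). We give a direct proof.

LEMMA A.1. *Let $s\ge4$. Suppose that $(\theta_a-\theta_b)(f)\,(\theta_c-\theta_d)(f)=0$ for all elementary $f$ and all distinct $a,b,c,d\le s$. Then the design is stratified.*

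PROOF. Let $f$ be elementary and suppose that $\theta_a\ne\theta_b$. The other coordinates of $(\theta_1,\ldots,\theta_s)$ then have a common value, and one of $\theta_a,\theta_b$ must equal it. So this vector is either constant (*type* 0) or constant except at one index $j$ (*type* $j$). Since $s\ge4$, a combination with nonzero coefficients of two vectors of different nonzero types has no type.

Call a basis of $L$ *reduced* if its matrix contains an identity submatrix of full size. Its members are elementary. Join two members when their supports meet. We claim that no path joins members of different nonzero types.

Otherwise, choose a shortest such path $f_0,\ldots,f_n$ over all reduced bases. Its interior members have type 0. Take a cell $i$ in the supports of both $f_0$ and $f_1$. Replace $f_0$ by $f_0/f_0(i)$, and every other member $f$ by $f-f(i)f_0/f_0(i)$. This gives another reduced basis.

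If $n=1$, the new $f_1$ has no type, which is impossible. If $n\ge2$, the supports of $f_2,\ldots,f_n$ miss that of $f_0$, so these vectors are unchanged. The new $f_1$ has the type of $f_0$ and is still joined to $f_2$. This gives a shorter path, and the claim follows.

Fix a reduced basis. Assign each connected component to its nonzero type, or to 1 if it has none. Let $\Omega_j$ be the union of the supports assigned to $j$. These sets are disjoint, they cover the cells because $1\in L$, and $1_{\Omega_j}L\subset L$. Finally, put $\tau_j(f)=(\theta_j-\theta_u)(1_{\Omega_j}f)$ for any $u\ne j$. ∎

PROOF OF THEOREM 2.2. The first assertion follows from (2.3) and Lemma 2.1.

Suppose that the design is not stratified. By Lemma A.1, there are distinct $a,b,c,d$ for which the right side of (2.2), with $\alpha=\theta_b-\theta_a$ and $\beta=\theta_d-\theta_c$, is a nonzero homogeneous polynomial in $p$. It is nonzero at almost every $\pi$. For such a $\pi$, an ordering that begins with $a,b,c,d$ or with $a,b,d,c$ has $K_\pi(\delta_1,\delta_3)>0$. Apply Lemma 2.2. ∎

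LEMMA A.2. *Let $(A,B)$ decompose $\Delta$, let $F\not\subset B$ be a generator, and let $p\in\mathcal E(\Delta)$. Then the margin $p_A$ lies in $\mathcal E(\Delta_A)$. The representer of an $F$-contrast $\alpha$ in $L(\Delta_A)$ under $p_A$ is also its representer in $L(\Delta)$ under $p$.*

PROOF. Write $p=a(x_A)b(x_B)$ with $\log a\in L(\Delta_A)$. Summing $b$ over $x_{B\setminus A}$ leaves a function of $x_{A\cap B}$, which proves the first claim.

Let $\psi$ be the representer in $L(\Delta_A)$, and let $f\in L(\Delta_B)$. Then $E_p(f\mid x_A)$ is a function of $x_{A\cap B}$. Hence $\langle\psi,f\rangle_p=\alpha(E_p(f\mid x_A))=0=\alpha(f)$. Since $L(\Delta)=L(\Delta_A)+L(\Delta_B)$, the second claim follows. ∎

The next lemma is the main step. It is guided by the principle from statistical mechanics that a Legendre transform retains the irreducible diagrams (De Dominicis and Martin (1964)). For factors with levels $0,1$ and a generator $H$, let $\beta_H(f)$ be the coefficient of $\prod_{v\in H}x_v$ in $f$.

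LEMMA A.3. *Let $\Delta$ be irreducible with binary factors, and let $F,G$ be distinct generators. Then $|F|\ge2$, and there is a positive probability vector $\mu$ with $\log\mu\in L(\Delta\setminus\{F,G\})$ and $K_\mu(\beta_F,\beta_G)\ne0$.*

PROOF. Every factor lies in at least two generators. Indeed, if $v$ lay only in $H$, then $(H,V\setminus\{v\})$ would be a decomposition. It follows that $|F|\ge2$, and that there are further generators $G_1,\ldots,G_n$ with $n\ge1$.

Let $\mu_0$ make the $x_v$ independent with mean $\rho\in(0,1)$, and write $E_0$ for its expectation. The functions

$$\phi_H=\prod_{v\in H}(x_v-\rho),\qquad H\in\Delta,$$

form an orthogonal basis of $L(\Delta)$, with $d_H=E_0\phi_H^2=\{\rho(1-\rho)\}^{|H|}$. For a generator $H$, the coefficient of $\phi_H$ is $\beta_H$.

For small $z\in R^n$, let $\mu$ be proportional to $\mu_0\prod_j(1+z_j\phi_{G_j})$. Then $\log\mu$ lies in the required space. Also, $K_\mu(\beta_F,\beta_G)$ is a positive multiple of the $(F,G)$ entry of $\Gamma(z)^{-1}$, where

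$$\Gamma(z)=\mathrm{diag}(d_H)+\sum_{I\ne\emptyset}\Gamma_I\prod_{j\in I}z_j,\qquad \Gamma_I(H,H')=E_0\Big(\phi_H\phi_{H'}\prod_{j\in I}\phi_{G_j}\Big).$$

By the Neumann series, the coefficient of $z_1\cdots z_n$ in $d_Fd_G\Gamma(z)^{-1}(F,G)$ is

$$\sum_{r=1}^n(-1)^r\sum_{(I_1,\ldots,I_r)}\ \sum_{H_1,\ldots,H_{r-1}\in\Delta}\frac{\prod_{i=1}^r\Gamma_{I_i}(H_{i-1},H_i)}{\prod_{i=1}^{r-1}d_{H_i}}. \tag{A.1}$$

Here $H_0=F$, $H_r=G$, and $(I_1,\ldots,I_r)$ runs over the ordered partitions of $\{1,\ldots,n\}$ into nonempty sets. It suffices to show that (A.1) is nonzero for small $\rho$.

The moment $E_0(x_v-\rho)^m$ is $0$ for $m=1$, and is $\rho+O(\rho^2)$ for $m\ge2$. Since every factor lies in at least two generators, the term with $r=1$ is

$$-\rho^{|V|}+O(\rho^{|V|+1}). \tag{A.2}$$

Consider a term with $r\ge2$, and put $W_i=H_{i-1}\cup H_i\cup\bigcup_{j\in I_i}G_j$. The term is $O(\rho^{\sum_v m_v})$, where

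$$m_v=\#\{1\le i\le r:v\in W_i\}-\#\{1\le i<r:v\in H_i\}.$$

Form a graph on the indices $i$ with $v\in W_i$ by joining $i$ to $i+1$ when $v\in H_i$. This is a nonempty subgraph of a path, and $m_v$ is its number of components. Thus $m_v\ge1$.

Suppose that $m_v=1$ for all $v$, and put $A=W_1$ and $B=W_2\cup\cdots\cup W_r$. Connectedness of these graphs gives $A\cap B=H_1\in\Delta$. Every generator lies in $A$ or in $B$. Each of $A$ and $B$ contains two distinct generators, so neither is contained in $H_1$. Both are therefore proper subsets of $V$, and $(A,B)$ is a decomposition. This contradicts irreducibility.

So every term with $r\ge2$ is $O(\rho^{|V|+1})$. There are finitely many of them, and they cannot cancel (A.2). ∎

LEMMA A.4. *Let $F\subset A$ be a generator of $\Delta$, let $\Delta_A$ be irreducible, and let $G\ne F$ be a generator of $\Delta_A$. For $v\in A$, let $\zeta_v$ map the levels of $v$ onto $\{0,1\}$, and put $\zeta(x)=(\zeta_v(x_v))_{v\in A}$. Then there are a positive probability vector $p$ and a function $f\in L(\Delta)$, both depending on $x$ only through $\zeta(x)$, such that:*

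(a) $\log p\in L(\Delta\setminus\{F\})$;

(b) $f-b\prod_{v\in F}\zeta_v\in L(\Delta\setminus\{F\})$ *for some $b\ne0$*;

(c) $\langle f,u\rangle_p=0$ *whenever $u$ is a function of $x_H$ with $H\in\Delta$ and $G\not\subset H$.*

PROOF. Apply Lemma A.3 to the binary version of $\Delta_A$. Let $\psi$ be the representer of $\beta_G$ under the resulting $\mu$, so that $b=\beta_F(\psi)\ne0$. Put $f=\psi\circ\zeta$, which gives (b).

Let $p$ spread the mass of $\mu$ uniformly over each fibre of $\zeta$. The size of a fibre is a product of functions of single factors. Since $|F|\ge2$, this gives (a).

Given $\zeta$, the factors are independent and uniform on their permitted levels. For $u$ as in (c), the function $\bar u=E_p(u\mid\zeta)$ therefore depends only on $\zeta_{H\cap A}$. Hence $\langle f,u\rangle_p=\beta_G(\bar u)=0$. ∎

PROOF OF THEOREM 3.2. Suppose that a component contains $F$ and $G$, and take $p,f$ from Lemma A.4. By (c), $\beta=\langle f,\cdot\rangle_p$ is a $G$-contrast. Let $\alpha$ be the mixed difference over $v\in F$, taken between two levels with different values of $\zeta_v$. This is an $F$-contrast, and $K_p(\alpha,\beta)=\alpha(f)\ne0$ by (b).

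If no component contains both, use induction on $|V|$. There is a decomposition $(A,B)$, and at most one generator lies in $A\cap B$. After renaming, we may assume that $F\not\subset B$. By Lemma A.2, the representer of $\alpha$ lies in $L(\Delta_A)$. If $G\not\subset A$, then $\beta$ vanishes on it. If $G\subset A$, apply the induction hypothesis to $\Delta_A$. ∎

PROOF OF THEOREM 3.1. *Sufficiency.* We prove the hypothesis of Lemma 2.1 by induction on $|V|$. If there is a decomposition $(A,B)$ with $F\not\subset B$, then Lemma A.2 reduces the claim to $\Delta_A$, which inherits the condition of the theorem.

Suppose that there is no such decomposition. Let $U$ be a connected component of the interaction graph on $V\setminus F$, and put $W=F\cup U$. We claim that $\Delta_W$ is irreducible. Otherwise it has a decomposition $(A,B)$ with $F\subset A$. If $F\subset B$, then $A\cap B=F$ and $U$ is disconnected. If $F\not\subset B$, then $(A\cup(V\setminus W),B)$ is a decomposition of $\Delta$ of the excluded kind. This proves the claim.

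Each such $\Delta_W$ lies in a component containing $F$, so $H\in\Delta_W$ implies $H\cup\{Z\}\in\Delta$. Every member of $\Delta$ lies in $F$ or in one of these sets $W$. Hence all generators of $\Delta$ contain $Z$. The design is then stratified by the sets $\{x_Z=j\}$, and (2.3) completes the induction.

*Necessity.* Let $\Delta_A$ be a component that contains $F$ and has a generator $G$ with $Z\notin G$. Put $\zeta_Z(1)=\zeta_Z(3)=0$, and $\zeta_Z(j)=1$ for the other levels. For $v\in F\setminus\{Z\}$, choose indicators $\zeta_v$ of single levels so that $\gamma(\prod_{v\in F\setminus\{Z\}}\zeta_v)\ne0$. This is possible because such products span the domain of $\gamma$. Choose the remaining $\zeta_v$ arbitrarily, and take $p,f$ from Lemma A.4. By (a) and (b),

$$\delta(p)=0,\qquad \delta_1(f)\ne0.$$

Let $L_0$ be spanned by the functions of $x_H$ with $Z\in H\in\Delta$, and let $L_1$ be its orthogonal complement in $L(\Delta)$ under $p$. No such $H$ contains $G$, since $G$ is maximal in $\Delta_A$. Hence $f\in L_1$ by (c).

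We have $L_0=\bigoplus_j1\{x_Z=j\}L'$ for a single space $L'$ of functions of the other factors. The representers of $\delta_1$ and $\delta_3$ in $L_0$ are thus supported on $x_Z\in\{1,2\}$ and $x_Z\in\{3,4\}$ respectively. So they are orthogonal.

Every element of $L_1$ is the residual, after projection on $L_0$, of a function that does not involve $x_Z$. On $\{x_Z=j\}$, this projection is the projection on $L'$ under $p(\cdot\mid x_Z=j)$, and that conditional law depends only on $\zeta_Z(j)$. Therefore $\theta_1=\theta_3$ and $\theta_2=\theta_4$ on $L_1$.

It follows that $\delta_1$ and $\delta_3$ have the same representer $\eta$ in $L_1$. Moreover $\eta\ne0$, because $\delta_1(f)\ne0$. Adding the contributions of $L_0$ and $L_1$ gives

$$K_p(\delta_1,\delta_3)=\langle\eta,\eta\rangle_p>0.$$

Lemma 2.2 now proves both the necessity and the last assertion of the theorem. ∎
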